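\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\ramp}{\mathrm{ramp}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
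\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\begin{frontmatter}
\title{Online Convex Optimization with Switching Cost:\\ One Delayed Gradient Suffices, but Only with Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study online convex optimization with linear switching cost in the \emph{limited information} setting of Senapati and Vaze. An algorithm acts before the current function is revealed, and afterwards sees $K$ of its gradients and none of its values. The functions are smooth and convex, not necessarily strongly convex, and have bounded gradients on a bounded subset of a $d$-dimensional normed space. We give a randomized algorithm that queries \emph{one} gradient per time slot and has competitive ratio $\cO(d)$ for every time horizon $T$. This is the optimal order even with full information. No deterministic algorithm can match it with any fixed number of gradients: for every fixed $K$, the optimal deterministic competitive ratio is $\Theta\big(d+\sqrt{\log^{(K)}T}\big)$, where $\log^{(K)}$ is the $K$-times iterated logarithm. Thus randomization, which is known to be useless with full information, is necessary and sufficient for a bounded competitive ratio with limited information.
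\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
In online convex optimization (OCO) \cite{zinkevich}, an algorithm commits to an action $\bx_t\in\cX\subseteq\R^d$, pays $f_t(\bx_t)$ for a convex function $f_t$, and only then receives gradient feedback about $f_t$. In applications such as the right-sizing of data centers \cite{lin}, changing the action is costly as well. This leads to OCO with linear switching cost (OCO-SL), where an algorithm $\cA$ pays
\begin{equation}\label{eq:cost}
C_\cA=\sum_{t=1}^T \big(f_t(\bx_t)+\norm{\bx_t-\bx_{t-1}}\big).
\end{equation}
Its competitive ratio compares \eqref{eq:cost} with the cost $C_\opt$ of the best sequence of actions in hindsight.

In the \emph{full information} setting, $f_t$ is revealed entirely before $\bx_t$ is chosen, and the order of the optimal ratio is known. A ratio of $\cO(d)$ is achievable \cite{aggt,sellke}, and $\Omega(d)$ is necessary in every norm \cite{christianson}. Randomization does not help, because playing the expected action of a randomized algorithm costs no more \cite[Thm.~2.1]{bansal}.

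Senapati and Vaze \cite{sv} asked what can be achieved with the information structure of OCO itself. In their \emph{limited information} setting, $\bx_t$ is chosen using only gradients of earlier functions. For $L$-smooth and $\mu$-strongly convex functions, they analysed an algorithm that queries $\Theta(L/\mu)$ gradients per slot. With linear switching cost, their bound depends on the path lengths of the minimizers, and it can grow linearly with $T$. Shah, Chandrasekhar and Vaze \cite{scv} later obtained a bounded ratio for $d=1$ from a single gradient, but their algorithm also observes the function value.

Function values are what makes the difference. From $f_t(\bx_t)$ and $\nabla f_t(\bx_t)$ one can form the truncated linearization $(f_t(\bx_t)+\ip{\nabla f_t(\bx_t)}{\cdot-\bx_t})_+$ and pass it to a full information algorithm, as Sellke observed \cite{sellke}. A gradient alone gives the direction of descent but does not say how far the descent continues. The algorithm therefore does not know what it is paying, and cannot balance that payment against its switching cost. In this paper we determine what gradients alone can achieve, in every dimension and without strong convexity.

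\textbf{Notation:} Vectors are in bold face. We write $\norm{\cdot}$ for an arbitrary norm on $\R^d$ and $\norm{\cdot}_*$ for its dual. For a real number $r$, let $r_+=\max\{r,0\}$ and $r_-=\max\{-r,0\}$. The iterated logarithm is defined by $\log^{(0)}x=x$ and $\log^{(i)}x=\ln(1+\log^{(i-1)}x)$.

\section{Contributions}
Throughout, the functions are non-negative, convex and $L$-smooth. Their gradients are bounded by $G$ on $\cX$, which has diameter at most $D$, and we normalize so that $LD\ge G\ge1$.

\subsection{Randomized Algorithms}
\begin{enumerate}
\item We propose an algorithm that queries one gradient per slot and has competitive ratio $\cO(G(d+\log(LD)))$ in every norm (Theorem \ref{thm:rand}). The guarantee has no additive term, and the algorithm does not need to know $T$.
\item The factor $Gd$ cannot be improved in general, even with complete knowledge of all past functions (Lemma \ref{lem:lbd}).
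\end{enumerate}

\subsection{Deterministic Algorithms}
\begin{enumerate}
\item With $K$ gradients per slot, we obtain the competitive ratio
\[
\cO\Big(KG\big(d+\log(KLD)\big)+\sqrt{K\log^{(K)}(LDT)}\Big)
\]
in every norm (Theorem \ref{thm:det}). For $K=1$ the algorithm uses only the usual OCO feedback $\nabla f_t(\bx_t)$.
\item Every deterministic algorithm with $K$ gradients per slot has competitive ratio $\Omega\big(\sqrt{\log^{(K)}T}\big)$ (Theorem \ref{thm:lb}). This holds for $d=1$, for adaptively chosen queries, and even when an additive term $\sqrt T$ is allowed.
\end{enumerate}

\subsection{Comparison with prior work}
Table \ref{tab:comp} summarizes the comparison. We are not aware of an earlier instance-independent competitive ratio for OCO-SL from gradients alone, or of an earlier separation between randomized and deterministic algorithms for this problem.

The bound of \cite{sv} comes with a lower bound of the same form, which suggests that the dependence on path lengths is unavoidable. That lower bound is proved on two-slot instances where the expression is at most an absolute constant, so it does not conflict with our results.

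\begin{table}[htb]
\centering\small
\begin{tabular}{|p{3.1cm}|p{3.3cm}|c|p{3.5cm}|p{3.2cm}|}
\hline
information & assumption on $f_t$ & $d$ & upper bound & lower bound\\ \hline
full & convex & any & $\cO(d)$ \cite{aggt,sellke} & $\Omega(d)$ \cite{christianson}\\ \hline
value and gradient of $f_t$ at $\bx_{t-1}$ & convex, Lipschitz & any & $\cO(d)$ \cite{sellke} & \\ \hline
delayed value and gradient & convex, smooth, Lipschitz & 1 & $\cO(1)$ \cite{scv} & \\ \hline
$\Theta(L/\mu)$ delayed gradients & strongly convex, smooth & any & depends on path lengths \cite{sv} & \\ \hline
one delayed gradient, randomized & convex, smooth, Lipschitz & any & $\cO(d)$ (Theorem \ref{thm:rand}) & $\Omega(d)$ (Lemma \ref{lem:lbd})\\ \hline
$K$ delayed gradients, deterministic & convex, smooth, Lipschitz & any & $\cO\big(d+\sqrt{\log^{(K)}T}\big)$ (Theorem \ref{thm:det}) & $\Omega\big(d+\sqrt{\log^{(K)}T}\big)$ (Corollary \ref{cor:tight})\\ \hline
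\end{tabular}
\caption{Competitive ratios with linear switching cost, treating $G,L,D,K$ as constants.}
\label{tab:comp}
\end{table}

Our algorithms build on the functional Steiner point of Sellke \cite{sellke}, which extends the approach of \cite{bklls}. We take from it the averaging of perturbed minimizers of a work function, and the integration by parts that bounds the switching cost. The multiplicative stability of exponential perturbations is due to Kalai and Vempala \cite{kv}. Monotonicity arguments for non-convex perturbed leaders, related to Lemma \ref{lem:ridge}, appear in \cite{sn}. Estimating a difference of values by a gradient at a random point of a segment is also a known device, see e.g.\ \cite{cmo}. Our additions are the surrogate costs that need no function values, the cascade that gains one logarithm per query, and the matching lower bound.

\section{Problem Setting}
The feasible set $\cX$ is compact and convex, has diameter at most $D$, and contains the starting point $\mathbf 0$. For a sequence $\bu=(\bu_1,\dots,\bu_T)$ in $\cX$, with $\bu_0=\mathbf 0$, the hitting cost, switching cost and total cost are
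\[
H(\bu)=\sum_{t=1}^Tf_t(\bu_t),\qquad S(\bu)=\sum_{t=1}^T\norm{\bu_t-\bu_{t-1}},\qquad C(\bu)=H(\bu)+S(\bu).
\]
Let $C_\opt=\min_{\bu}C(\bu)$. The competitive ratio $\mathrm{cr}_\cA$ is the least $c$ such that $\E[C_\cA]\le c\,C_\opt$ on every instance. As usual, the instance is fixed independently of the random choices of $\cA$.

\begin{assumption}\label{ass:info}
After choosing $\bx_t$ and before choosing $\bx_{t+1}$, the algorithm may query $\nabla f_t$ at $K$ points of its choice, adaptively. It receives no other information about $f_t$.
\end{assumption}

\begin{assumption}\label{ass:f}
Each $f_t:\R^d\to[0,\infty)$ is differentiable, satisfies $\norm{\nabla f_t}_*\le G$ on $\cX$, and satisfies
\[
0\le f_t(\by)-f_t(\bx)-\ip{\nabla f_t(\bx)}{\by-\bx}\le\tfrac L2\norm{\by-\bx}^2\qquad\text{for all }\bx,\by\in\R^d .
\]
\end{assumption}

Since $G$ and $L$ are only upper bounds, we may take $LD\ge G\ge1$. Minimizing the upper bound in Assumption \ref{ass:f} over $\by$ and using $f_t\ge0$ gives
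\begin{equation}\label{eq:self}
\norm{\nabla f_t(\bx)}_*^2\le 2Lf_t(\bx).
\end{equation}

\begin{rem}
Unlike the competitive analysis in \cite{sv}, we need neither strong convexity nor interior minimizers. We do assume that $G$ and $D$ are finite, as in the regret analysis of \cite{sv}, and that smoothness and non-negativity hold on all of $\R^d$, as in \cite{agg}. By Lemma \ref{lem:lbd}, the ratio has to grow with $G$.
\end{rem}

\section{Algorithm}\label{sec:alg}
Both of our algorithms follow one template. They turn the feedback into a surrogate cost, maintain a work function for the surrogates, and play the average of its perturbed minimizers.

\subsection{The Perturbed Work Function}
The template has parameters $M\ge LD$, $\Lambda\ge0$ and $\lambda\ge\lambda_0(M)$, where
\[
\lambda_0(M)=128\,G\,(d+8\ln M+25).
\]
Let $\tau=16G$ and $\delta=2^de^{-\lambda/(4\tau)}$. We have $\lambda^4e^{-\lambda/(8\tau)}\le(32\tau/e)^4\le(189M)^4$ and $e^{-\lambda/(8\tau)}\le e^{-d-25}M^{-8}$. Hence
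\begin{equation}\label{eq:delta}
\delta\le\frac1{32(\lambda M)^4},\qquad\text{and also}\qquad\lambda\ge32(d+1).
\end{equation}

Let $\BB=\{\bv:\norm{\bv}_*\le\lambda\}$, and let $\bV$ be a random vector with density
\begin{equation}\label{eq:density}
p(\bv)\propto\big(e^{-\phi(\norm{\bv}_*)}-e^{-\phi(\lambda)}\big)_+,\qquad\phi(r)=\frac r\tau+\frac{2\Lambda}{\lambda}\Big(r-\frac\lambda2\Big)_+ .
\end{equation}
This density is even, Lipschitz and supported on $\BB$. The parameter $\Lambda$ controls how quickly it falls near the boundary. Put $q=\norm{\nabla p}$. We write $\E_V$ for the integral over $\bV$. It is part of the definition of the action and is not a source of randomness for the algorithm.

\begin{lemma}\label{lem:density}
Let $Z:\R^d\to[0,\bar Z]$ be measurable. Then:
\begin{enumerate}
\item[(i)] $\int Zq\le\frac1\tau\E_VZ(\bV)+\delta\bar Z$. In particular, $\int q\le1$.
\item[(ii)] $\int Zq\le\big(\frac1\tau+\frac{2\Lambda}\lambda\big)\E_VZ(\bV)+e^{-\Lambda/2}\bar Z$.
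\item[(iii)] If $\norm{\by}_*\le\tau/2$, then
$\frac12\E_VZ(\bV)-\delta\norm{\by}_*\bar Z\le\E_VZ(\bV-\by)\le2\E_VZ(\bV)+2\delta\norm{\by}_*\bar Z$.
\end{enumerate}
\end{lemma}
The proof is in \ref{app:density}.

Given continuous surrogates $k_t:\cX\to\R$, which may be negative or non-convex, define the work functions
\begin{equation}\label{eq:work}
w_1(\bu)=\lambda\norm{\bu},\qquad w_{t+1}(\bu)=\min_{\by\in\cX}\big\{w_t(\by)+k_t(\by)+\lambda\norm{\bu-\by}\big\}.
\end{equation}
Let $m_t(\bv)=\min_{\bu\in\cX}\{w_t(\bu)-\ip{\bv}{\bu}\}$. This function is concave and Lipschitz on $\R^d$. Wherever it is differentiable, and hence almost everywhere, the minimizer is unique and equals $\bpi_t(\bv):=-\nabla m_t(\bv)$. The action of the template is
\begin{equation}\label{eq:action}
\bx_t=\E_V\bpi_t(\bV)\in\cX ,
\end{equation}
which depends only on $k_1,\dots,k_{t-1}$.

For $\bv\in\BB$ we have $\lambda\norm{\bu-\by}\ge\ip{\bv}{\bu-\by}$, and therefore
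\begin{equation}\label{eq:mnext}
m_1(\bv)=0,\qquad m_{t+1}(\bv)=\min_{\bu\in\cX}\{w_t(\bu)+k_t(\bu)-\ip{\bv}{\bu}\}.
\end{equation}
In particular $\bx_1=\mathbf 0$. Define $\Delta_t=m_{t+1}-m_t$ on $\BB$, and $\bar\Delta_t=\E_V\Delta_t(\bV)$. By \eqref{eq:mnext}, $\Delta_t\ge0$ whenever $k_t\ge0$.

\begin{lemma}\label{lem:tele}
For any sequence $\bu$ in $\cX$, let $W=\sum_tk_t(\bu_t)+\lambda S(\bu)$. Then
\[
\sum_t\bar\Delta_t\le W,\qquad S(\bx)\le W\int q+2\sum_t\int(\Delta_t)_-\,q .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:work}, $w_{T+1}(\bu_T)\le W$. So on $\BB$ we have $\sum_t\Delta_t(\bv)=m_{T+1}(\bv)\le W-\ip{\bv}{\bu_T}$. Integrating against the even functions $p$ and $q$ removes the linear term. This gives the first claim, and also $\sum_t\int\Delta_tq\le W\int q$.

Integration by parts gives $\bx_{t+1}-\bx_t=\int\Delta_t\nabla p$, so $\norm{\bx_{t+1}-\bx_t}\le\int|\Delta_t|q$. The second claim follows from $|\Delta_t|=\Delta_t+2(\Delta_t)_-$.
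\end{proof}

Each of our surrogates is a monotone function of one linear form. The next lemma lower bounds $\Delta_t$ for all such surrogates.

\begin{lemma}\label{lem:ridge}
Suppose that $k_t(\bu)=\psi(\ip{\bg}{\bu})$, where $\psi$ is non-decreasing and $a$-Lipschitz. Then $\Delta_t(\bv)\ge k_t(\bpi_t(\bv-a\bg))$ for almost every $\bv\in\BB$.
\end{lemma}
\begin{proof}
Let $\tilde\bu$ attain the minimum in \eqref{eq:mnext}, so that $\Delta_t(\bv)\ge k_t(\tilde\bu)$. Let $\bu'=\bpi_t(\bv-a\bg)$. Since $\psi$ is monotone, it suffices to show that $\ip{\bg}{\tilde\bu}\ge\ip{\bg}{\bu'}$. If this fails, the optimality of $\tilde\bu$ gives
\[
\big(w_t(\tilde\bu)-\ip{\bv}{\tilde\bu}\big)-\big(w_t(\bu')-\ip{\bv}{\bu'}\big)\le k_t(\bu')-k_t(\tilde\bu)\le a\ip{\bg}{\bu'-\tilde\bu}.
\]
Then $\tilde\bu\ne\bu'$ also minimizes $w_t-\ip{\bv-a\bg}{\cdot}$, which contradicts uniqueness.
\end{proof}

Our basic surrogate is built from $\bg_t=\nabla f_t(\bx_t)$. With $r_t(\bu)=\ip{\bg_t}{\bu-\bx_t}$, it is
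\begin{equation}\label{eq:kink}
k_t^{a,h}(\bu)=a\,r_t(\bu)_+-\min\{r_t(\bu)_-,\,h\},\qquad h\in[0,\infty].
\end{equation}
It charges the points that are certainly worse than $\bx_t$. It rewards, up to the cap $h$, the points that may be better. By convexity and non-negativity,
\begin{equation}\label{eq:conv}
r_t(\bu)_+\le f_t(\bu),\qquad f_t(\bx_t)\le f_t(\bu)-r_t(\bu).
\end{equation}
Let $\zeta_t(\bv)=r_t(\bpi_t(\bv))$. By \eqref{eq:action}, $\zeta_t(\bV)$ has mean zero. Define
\begin{equation}\label{eq:beps}
b_t=\E_V\zeta_t(\bV)_+=\E_V\zeta_t(\bV)_-,\qquad\varepsilon_t=\delta\lambda^2D\norm{\bg_t}_*^2\le\frac{LD}{16M}f_t(\bx_t),
\end{equation}
where the inequality follows from \eqref{eq:self} and \eqref{eq:delta}. Because the two parts of $\zeta_t$ have the same mean, the charge outweighs the reward, up to an error of second order in $\bg_t$.

\begin{lemma}\label{lem:kink}
Let $k_t=k_t^{a,h}$, where $8\le a\le\lambda$ and $a\norm{\bg_t}_*\le\tau/2$. Then
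\begin{align}
\bar\Delta_t&\ge ab_t/4-2\varepsilon_t,\label{eq:gain}\\
\textstyle\int(\Delta_t)_-q&\le b_t+\varepsilon_t/2+\delta D\norm{\bg_t}_*,\label{eq:loss1}\\
\textstyle\int(\Delta_t)_-q&\le(1+4\Lambda/\lambda^2)(\lambda b_t+\varepsilon_t)+e^{-\Lambda/2}h.\label{eq:loss2}
\end{align}
\end{lemma}
\begin{proof}
Let $Y(\bv)=\min\{\zeta_t(\bv-a\bg_t)_-,h\}$. Lemma \ref{lem:ridge} gives $\Delta_t(\bv)\ge a\,\zeta_t(\bv-a\bg_t)_+-Y(\bv)$. Since $|\zeta_t|\le D\norm{\bg_t}_*$, Lemma \ref{lem:density}(iii) yields
\[
\E_V\big[a\,\zeta_t(\bV-a\bg_t)_+\big]\ge ab_t/2-\varepsilon_t,\qquad\E_VY(\bV)\le2b_t+2\varepsilon_t/\lambda .
\]
As $a\ge8$, this proves \eqref{eq:gain}. Moreover, $(\Delta_t)_-\le Y\le\min\{D\norm{\bg_t}_*,h\}$. Applying parts (i) and (ii) of Lemma \ref{lem:density} to $Y$ gives \eqref{eq:loss1} and \eqref{eq:loss2}, respectively.
\end{proof}

\subsection{The Tracker}
Algorithm \ref{alg:tracker} is the template run with the surrogate \eqref{eq:kink}. The caps $h_t$ are supplied by the algorithm that calls it.

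\begin{algorithm}[htb]
\caption{Tracker$(M,\lambda,\Lambda)$}\label{alg:tracker}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Output $\bx_t$ from \eqref{eq:action}. Receive $\bg_t=\nabla f_t(\bx_t)$ and a cap $h_t\in[0,\infty]$.
\STATE Set $a_t=\min\{\lambda,\tau/(2\norm{\bg_t}_*)\}$, with $a_t=\lambda$ if $\bg_t=\mathbf 0$.
\STATE Update \eqref{eq:work} with $k_t=k_t^{a_t,h_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:tracker}
Let $\bx$ be the output of the tracker, and let $\cE=\frac{LD}{4M}H(\bx)$. For every sequence $\bu$ in $\cX$,
\begin{align}
\sum_t\min\{r_t(\bu_t)_-,h_t\}&\le\lambda C(\bu)+\cE,\label{eq:tr1}\\
S(\bx)&\le\Big(9+\frac{32\Lambda}{\lambda^2}\Big)\big(\lambda C(\bu)+\cE\big)+2e^{-\Lambda/2}\sum_th_t.\label{eq:tr2}
\end{align}
\end{lemma}
\begin{proof}
We have $a_t\ge8$, so Lemma \ref{lem:kink} applies. By \eqref{eq:beps}, $3\sum_t\varepsilon_t\le\cE$. Lemma \ref{lem:tele} and \eqref{eq:gain} then give
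\begin{equation}\label{eq:budget}
0\le\sum_t(a_tb_t+\varepsilon_t)\le4W+9\sum_t\varepsilon_t\le4(W+\cE).
\end{equation}
By \eqref{eq:conv}, $W\le\lambda C(\bu)-\sum_t\min\{r_t(\bu_t)_-,h_t\}$. Together with $W+\cE\ge0$, this proves \eqref{eq:tr1}.

Next, in every slot,
\[
\textstyle\int(\Delta_t)_-q\le(1+4\Lambda/\lambda^2)(a_tb_t+\varepsilon_t)+e^{-\Lambda/2}h_t .
\]
If $a_t=\lambda$, this is \eqref{eq:loss2}. Otherwise $\norm{\bg_t}_*\ge1/\lambda$, so $\delta D\norm{\bg_t}_*\le\varepsilon_t/\lambda$, and it follows from \eqref{eq:loss1}. Substitute this bound and \eqref{eq:budget} in Lemma \ref{lem:tele}. Since $W\int q\le W+\cE\le\lambda C(\bu)+\cE$, we obtain \eqref{eq:tr2}.
\end{proof}

With $h_t=\infty$, inequalities \eqref{eq:conv} and \eqref{eq:tr1} give $H(\bx)\le(\lambda+1)C_\opt+H(\bx)/4$, and hence
\begin{equation}\label{eq:scout}
H(\bx)\le2\lambda\,C_\opt .
\end{equation}
An uncapped tracker thus has small hitting cost for every $T$, although it may move too much to be played. We use it to choose query points, for which no switching cost is paid.

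\section{Randomized Algorithms}
\subsection{Competitive Ratio}
Algorithm \ref{alg:rand}, denoted by $\cA_r$, runs an uncapped tracker, called the \emph{scout}, and a second copy of the template, called the \emph{player}. The scout's output is $\by_t$. In this section, $\bx_t,\bpi_t,k_t,\Delta_t,b_t,\varepsilon_t$ refer to the player.

We use the centerpoint theorem of Rado \cite{rado}: for every Borel probability measure on $\R^d$, there is a point such that every closed halfspace containing it has measure at least $1/(d+1)$. Let $\bc_t$ be the lexicographically first such point for the law of $\bpi_t(\bV)$. It lies in $\cX$, because $\cX$ is closed and convex.

\begin{algorithm}[htb]
\caption{Scout and Probe ($\cA_r$)}\label{alg:rand}
\begin{algorithmic}[1]
\STATE Use $M=LD$, $\lambda=\lambda_0(M)$ and $\Lambda=0$ for both the scout and the player. Set $\gamma_0=\lambda^{-4}M^{-3}$.
\FOR{$t=1,\dots,T$}
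\STATE Play $\bx_t$. Then choose one of the following three modes uniformly at random.
\STATE \textbf{Mode 1.} Query $\nabla f_t(\by_t)$ and give it to the scout. Set $k_t=0$.
\STATE \textbf{Mode 2.} Query $\bg_t=\nabla f_t(\bx_t)$. Set $k_t=k_t^{8,\infty}$ if $\norm{\bg_t}_*>\gamma_0$, and $k_t=k_t^{\lambda,0}$ otherwise.
\STATE \textbf{Mode 3.} Draw $\alpha\in(0,1)$ with density $1/(2\sqrt\alpha)$. Query $\bg'=\nabla f_t(\bz)$ at $\bz=\bc_t+\alpha(\by_t-\bc_t)$, and let $\sigma=\ip{\bg'}{\bc_t-\by_t}_+$. If $\lambda\norm{\bg'}_*/\sqrt\alpha>\tau/2$, set $k_t=0$. Otherwise call $\alpha$ \emph{admissible}, and set
\[
k_t(\bu)=\tfrac{\lambda}{\sqrt\alpha}\min\big\{\ip{\bg'}{\bu-\bz}_+,\ \alpha\sigma\big\}.
\]
\STATE Update the player's work function with $k_t$. In modes 2 and 3, the scout receives the gradient $\mathbf 0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{The Random Probe}
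Mode 3 samples the descent from $\bc_t$ to $\by_t$, and charges only points whose value exceeds the value at the sampled point. In expectation, every point is charged at most $\lambda/2$ times its true cost, while the work function still registers the descent.

\begin{lemma}\label{lem:probe}
Condition on the past and on mode 3, and let $F=f_t(\bx_t)$.
\begin{enumerate}
\item[(a)] For every $\bu\in\cX$, $\E_\alpha k_t(\bu)\le\frac\lambda2f_t(\bu)$.
\item[(b)] If $F\le2\gamma_0D$, $f_t(\bc_t)>3F/4$ and $f_t(\by_t)<F/4$, then $\E_\alpha\bar\Delta_t\ge F$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi(\alpha)=f_t(\bc_t+\alpha(\by_t-\bc_t))$. This function is convex and non-negative, and $\sigma=(-\varphi'(\alpha))_+$.

(a) We have $0\le k_t\le\lambda\sqrt\alpha\,\sigma$. By convexity, $k_t(\bu)>0$ implies $\varphi(\alpha)\le f_t(\bu)$. The set where $\sigma>0$ is an interval on which $\varphi$ decreases. Therefore
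\[
\E_\alpha k_t(\bu)\le\frac\lambda2\int_0^1(-\varphi'(\alpha))_+\,\mathbf 1\{\varphi(\alpha)\le f_t(\bu)\}\,d\alpha\le\frac\lambda2f_t(\bu).
\]

(b) Fix an admissible $\alpha$ with $\sigma>0$. Since $\ip{\bg'}{\bc_t-\bz}=\alpha\sigma$, the surrogate equals its maximum value $\bar Z=\lambda\sqrt\alpha\,\sigma$ on the halfspace $\{\bu:\ip{\bg'}{\bu-\bc_t}\ge0\}$. The centerpoint property gives $\E_Vk_t(\bpi_t(\bV))\ge\bar Z/(d+1)$. Apply Lemma \ref{lem:ridge} with $a=\lambda/\sqrt\alpha$, then Lemma \ref{lem:density}(iii) and \eqref{eq:delta}, to get
\[
\bar\Delta_t\ge\bar Z\Big(\frac1{2(d+1)}-\frac{\delta\tau}2\Big)\ge\frac{\bar Z}{4(d+1)}\ge8\sqrt\alpha\,\sigma .
\]
For every other $\alpha$ we have $\bar\Delta_t\ge0$. Hence $\E_\alpha\bar\Delta_t\ge4\int_{\text{admissible}}\sigma\,d\alpha$.

The integral of $\sigma$ over the interval on which $\varphi$ decreases from $F/2$ to $F/4$ equals $F/4$. So it suffices to show that every $\alpha$ with $\varphi(\alpha)\le F/2$ is admissible. For such $\alpha$, \eqref{eq:self} gives $\norm{\bg'}_*^2\le LF$, and smoothness gives
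\[
\tfrac34F<f_t(\bc_t)\le\tfrac12F+\sqrt{LF}\,\alpha D+\tfrac L2\alpha^2D^2 .
\]
This forces $\alpha D\sqrt{L/F}>1/5$. Consequently,
\[
\frac{\lambda^2\norm{\bg'}_*^2}{\alpha}\le5\lambda^2LD\sqrt{LF}\le5\lambda^2M\sqrt{2\gamma_0M}=5\sqrt2\le\frac{\tau^2}4 .\qedhere
\]
\end{proof}

\subsubsection{Bounding the Competitive Ratio of Scout and Probe}
\begin{theorem}\label{thm:rand}
Under Assumption \ref{ass:f}, the algorithm $\cA_r$ queries one gradient per slot, and for every $T$ it satisfies
\[
\mathrm{cr}_{\cA_r}\le35\,\lambda_0(LD)=\cO\big(G(d+\log(LD))\big).
\]
\end{theorem}
\begin{proof}
The scout is an uncapped tracker for the instance in which $f_t$ is replaced by $0$ outside mode 1. The optimal cost of that instance is at most $C_\opt$. Since $\by_t$ is determined before the mode of slot $t$ is drawn, \eqref{eq:scout} gives
\begin{equation}\label{eq:Hy}
\E H(\by)\le6\lambda\,C_\opt .
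\end{equation}

Write $F_t=f_t(\bx_t)$ and $\bg_t=\nabla f_t(\bx_t)$, whether or not $\bg_t$ is queried. Call slot $t$ \emph{steep} if $\norm{\bg_t}_*>\gamma_0$, and \emph{flat} otherwise. This classification is determined by the past. Let $\E_t$ denote expectation given the past, and let $\bu$ be an optimal sequence.

\emph{The surrogate cost of $\bu$.} In mode 2, \eqref{eq:conv} gives $k_t(\bu_t)\le\lambda f_t(\bu_t)$ in a flat slot, and $k_t(\bu_t)=r_t(\bu_t)+7r_t(\bu_t)_+\le8f_t(\bu_t)-F_t$ in a steep slot. Combining these with Lemma \ref{lem:probe}(a),
\begin{equation}\label{eq:EW}
\E W\le\lambda C_\opt-\frac13\,\E\sum_{t\text{ steep}}F_t .
\end{equation}

\emph{Flat slots.} We claim that $\E_t\bar\Delta_t\ge\frac13(F_t-4f_t(\by_t))$. All three surrogates are non-negative in a flat slot, so $\Delta_t\ge0$, and we may assume that $f_t(\by_t)<F_t/4$. Since $F_t-f_t(\by_t)\le\gamma_0D$, we then have $F_t\le2\gamma_0D$.

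If $f_t(\bc_t)>3F_t/4$, the claim follows from Lemma \ref{lem:probe}(b). Otherwise $r_t(\bc_t)\le-F_t/4$ by \eqref{eq:conv}. The centerpoint property shows that $\zeta_t(\bV)\le-F_t/4$ with probability at least $1/(d+1)$, so $b_t\ge F_t/(4(d+1))$. In mode 2, \eqref{eq:gain}, \eqref{eq:delta} and \eqref{eq:beps} then give $\bar\Delta_t\ge\lambda b_t/4-2\varepsilon_t\ge F_t$. This proves the claim.

\emph{Steep slots.} Modes 1 and 3 have $\Delta_t\ge0$. In mode 2, \eqref{eq:self} and \eqref{eq:delta} give
\[
\delta D\norm{\bg_t}_*\le\delta D\norm{\bg_t}_*^2/\gamma_0\le2\delta(\lambda M)^4F_t\le F_t/16 .
\]
So \eqref{eq:gain} and \eqref{eq:loss1} yield
\[
\E_t\bar\Delta_t\ge\tfrac13\big(2b_t-F_t/8\big),\qquad\E_t\textstyle\int(\Delta_t)_-q\le\tfrac13\big(b_t+F_t/8\big).
\]

\emph{Summation.} Let $B=\sum_{t\text{ steep}}b_t$. The first part of Lemma \ref{lem:tele}, together with \eqref{eq:Hy} and \eqref{eq:EW}, gives
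\[
\E\big[\tfrac78H(\bx)+2B\big]\le3\lambda C_\opt+4\,\E H(\by)\le27\lambda C_\opt .
\]
The second part gives $\E S(\bx)\le\lambda C_\opt+\E\big[\frac23B+\frac1{12}H(\bx)\big]$. Therefore
\[
\E C_{\cA_r}\le\lambda C_\opt+\E\big[\tfrac{13}{12}H(\bx)+\tfrac23B\big]\le\big(1+\tfrac{26}{21}\cdot27\big)\lambda C_\opt\le35\lambda C_\opt .\qedhere
\]
\end{proof}

\subsection{Lower Bound on the Competitive Ratio}
The next lemma adapts the hypercube construction of \cite{fl}. Its proof is in \ref{app:lbd}.

\begin{lemma}\label{lem:lbd}
Let $\cX=[-1,1]^d$ with the $\ell_\infty$ norm, and let $L=G$ and $T\ge d$. Every randomized algorithm that chooses $\bx_t$ knowing only $f_1,\dots,f_{t-1}$ has competitive ratio at least $Gd/2$.
\end{lemma}

\section{Deterministic Algorithms}
\subsection{Competitive Ratio}
In \eqref{eq:tr2}, the parameter $\Lambda$ only has to be logarithmic in $\sum_th_t/C_\opt$. Suppose that we can already compute a sequence $\by$ with small hitting cost and with $C(\by)\le R\,C_\opt$. We may then cap the reward of every point at the reward of $\by_t$, at the price of $H(\by)$. Applied to $\by$ itself, \eqref{eq:tr1} bounds the sum of these caps by about $\lambda R\,C_\opt$. So $\Lambda\approx\log R$ suffices, and one more gradient replaces $R$ by its logarithm. Algorithm \ref{alg:cascade}, denoted by $\cA_K$, iterates this step.

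\begin{algorithm}[htb]
\caption{Cascade ($\cA_K$)}\label{alg:cascade}
\begin{algorithmic}[1]
\STATE Set $N=(100LDT)^2$, $\ell_i=\log^{(i)}N$, $M=KLD$ and $\lambda=\max\{\lambda_0(M),\sqrt{\ell_K/K}\}$.
\STATE For $i=1,\dots,K$, start Tracker$(M,\lambda,\Lambda_i)$ with $\Lambda_i=2\ln(72K\lambda^2)+2\ell_i$. Call its output $\bx_t^i$.
\FOR{$t=1,\dots,T$}
\STATE Play $\bx_t^K$. Query $\bg_t^i=\nabla f_t(\bx_t^i)$ for $i=1,\dots,K$.
\STATE Give tracker 1 the gradient $\bg_t^1$ and the cap $h_t^1=N\|\bg_t^1\|_*^2/(2L)$.
\STATE Give each tracker $i\ge2$ the gradient $\bg_t^i$ and the cap $h_t^i=\ip{\bg_t^i}{\bx_t^i-\bx_t^{i-1}}_+$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $H_i,S_i,C_i$ for the costs of the sequence $\bx^i$. The error term of Lemma \ref{lem:tracker} for tracker $i$ is $\cE_i=H_i/(4K)$. By the choice of $\Lambda_i$,
\begin{equation}\label{eq:leak}
2e^{-\Lambda_i/2}=\frac1{36K\lambda^2(1+\ell_{i-1})}.
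\end{equation}

\subsubsection{Upper Bounding the Hitting Costs}
\begin{lemma}\label{lem:hit}
We have $H_1\le5\lambda C_\opt$, and $H_i\le7K\lambda C_\opt$ for all $i\le K$.
\end{lemma}
\begin{proof}
Let $\bu$ be an optimal sequence, and put $U=\lambda C_\opt+H_1/4$. By \eqref{eq:self}, $\sum_th_t^1\le NH_1$. By \eqref{eq:leak}, the last term of \eqref{eq:tr2} for tracker 1 is therefore at most $H_1/\lambda$. Since $\lambda\ge3200+1024\ln K$, we also have $32\Lambda_1/\lambda^2\le1+\ell_1$. Hence
\[
S_1+C_\opt\le(11+\ell_1)U\le50\sqrt N\,U .
\]

For tracker 1, the inequality $r_t(\bu_t)_->h_t^1$ is possible only if $\|\bg_t^1\|_*<2LD/N$. In such a slot, $r_t(\bu_t)_-\le(2LD/N)(S_1+C_\opt)$, because both sequences start at $\mathbf 0$. As $2LDT/N=1/(50\sqrt N)$, these slots contribute at most $U$ to $\sum_tr_t(\bu_t)_-$. The other slots contribute at most $U$, by \eqref{eq:tr1}. So \eqref{eq:conv} gives $H_1\le C_\opt+2U$, that is, $H_1\le(4\lambda+2)C_\opt\le5\lambda C_\opt$.

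For tracker $i\ge2$, apply \eqref{eq:conv} at both $\bu_t$ and $\bx_t^{i-1}$ to get
\[
f_t(\bx_t^i)\le f_t(\bu_t)+f_t(\bx_t^{i-1})+\min\{r_t(\bu_t)_-,h_t^i\}.
\]
By \eqref{eq:tr1}, $(1-\frac1{4K})H_i\le H_{i-1}+(\lambda+1)C_\opt$. Since $(1-\frac1{4K})^K\ge\frac34$, we obtain $H_i\le\frac43\cdot5K\lambda C_\opt\le7K\lambda C_\opt$.
\end{proof}

\subsubsection{Bounding the Competitive Ratio of Cascade}
\begin{theorem}\label{thm:det}
Under Assumption \ref{ass:f}, the deterministic algorithm $\cA_K$ queries $K$ gradients per slot and satisfies
\[
\mathrm{cr}_{\cA_K}\le36K\lambda_0(KLD)+228\sqrt{K\log^{(K)}\big((100LDT)^2\big)} .
\]
\end{theorem}
\begin{proof}
Let $R_i=36K\lambda+192\ell_i/\lambda$, and note that $R_i\le36K\lambda(1+\ell_i)$. We prove by induction on $i$ that $C_i\le R_iC_\opt$. By Lemma \ref{lem:hit}, $\cE_i\le2\lambda C_\opt$.

We first show that the last term of \eqref{eq:tr2} is at most $5C_\opt$. For $i=1$ it is at most $H_1/\lambda\le5C_\opt$. For $i\ge2$, apply \eqref{eq:tr1} with the comparator $\bx^{i-1}$, for which $r_t(\bx_t^{i-1})_-=h_t^i$. This gives
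\[
\sum_th_t^i\le\lambda C_{i-1}+\cE_i\le3\lambda R_{i-1}C_\opt ,
\]
so by \eqref{eq:leak} the term is at most $3C_\opt$.

Now apply \eqref{eq:tr2} with an optimal comparator, and add the hitting cost from Lemma \ref{lem:hit}:
\[
C_i\le\Big(7K\lambda+27\lambda+\frac{96\Lambda_i}\lambda+5\Big)C_\opt\le R_iC_\opt .
\]
The last step uses $5+192\ln(72K\lambda^2)/\lambda\le\lambda$. This completes the induction. The theorem follows by substituting the value of $\lambda$ in $R_K$.
\end{proof}

\subsection{Lower Bound on the Competitive Ratio}
For every $K$, the iterated logarithm in Theorem \ref{thm:det} is the true rate.

\begin{theorem}\label{thm:lb}
Let $\cX=[-1,1]$ and $G=L=1$. Let $c$ be a positive integer with $111c\le\sqrt{\log^{(K)}T}$. For every deterministic algorithm $\cA$ that satisfies Assumption \ref{ass:info}, there are $T$ functions satisfying Assumption \ref{ass:f} for which
\[
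C_\cA>c\,C_\opt+\sqrt T .
\]
\end{theorem}

The proof is in \ref{app:lb}. The algorithm is shown a sum of $K$ smoothed hinge functions whose break points lie at widely separated scales and advance like the digits of an odometer. To justify following the lowest break point, the algorithm must query below it. To rule out that a hinge extends to the next scale, it must also query just above each break point. These are $K+1$ tasks for $K$ queries.

\begin{corollary}\label{cor:tight}
Let $\cX=[-1,1]^d$ with the $\ell_\infty$ norm, $G=L=1$ and $T\ge d$. For every fixed $K\ge1$, the optimal competitive ratio with $K$ delayed gradients is $\Theta(d)$ for randomized algorithms, and $\Theta\big(d+\sqrt{\log^{(K)}T}\big)$ for deterministic algorithms.
\end{corollary}
\begin{proof}
The upper bounds are Theorems \ref{thm:rand} and \ref{thm:det}. The lower bounds follow from Lemma \ref{lem:lbd}, and from Theorem \ref{thm:lb} applied to functions of the first coordinate.
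\end{proof}

\textbf{Discussion}: The derandomization of \cite{bansal} fails here because the expected action of $\cA_r$ depends on the gradients at all the points that $\cA_r$ might have queried. A deterministic algorithm sees only $K$ of them, and the adversary knows which ones. The resulting penalty is unbounded, but it falls very quickly with $K$. The usual OCO feedback loses $\sqrt{\log T}$, and a second gradient reduces this to $\sqrt{\log\log T}$.

\section{Conclusion}
For smooth convex functions with linear switching cost, one delayed gradient per slot gives a randomized algorithm the $\cO(d)$ competitive ratio of the full information setting. Deterministic algorithms with a fixed number $K$ of gradients pay an additional $\Theta\big(\sqrt{\log^{(K)}T}\big)$. These results concern information, and we do not claim that the algorithms are computationally efficient. We have also not shown that the term $\log(LD)$, or the factors depending on $K$, are necessary. Finally, $\cA_r$ queries points that it does not play, as the limited information setting permits. The best randomized ratio with only the gradient at the played point remains open.

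\appendix
\section{Proof of Lemma \ref{lem:density}}\label{app:density}
Let $J_0=\int e^{-\norm{\bv}_*/\tau}d\bv$. By scaling, $\int e^{-\norm{\bv}_*/(2\tau)}d\bv=2^dJ_0$. It follows that
\[
\int_{\norm{\bv}_*>\lambda/2}e^{-\norm{\bv}_*/\tau}d\bv\le\delta J_0,\qquad e^{-\phi(\lambda)}\mathrm{vol}(\BB)\le e^{-\Lambda-\lambda/(2\tau)}2^dJ_0\le\delta e^{-\Lambda}J_0 .
\]
So the normalizing constant $J$ of \eqref{eq:density} satisfies $J\ge(1-2\delta)J_0\ge J_0/2$. With $p_0=e^{-\phi(\lambda)}/J$, we get $p_0\mathrm{vol}(\BB)\le2\delta e^{-\Lambda}$.

Put $\beta=2\Lambda/\lambda$. The gradient of $\norm{\cdot}_*$ has norm one wherever it exists. Hence $q=0$ outside $\BB$, and almost everywhere in $\BB$,
\begin{equation}\label{eq:q}
q(\bv)=\Big(\frac1\tau+\beta\,\mathbf 1\{\norm{\bv}_*>\lambda/2\}\Big)\big(p(\bv)+p_0\big).
\end{equation}
Part (ii) follows, since $(\frac1\tau+\beta)p_0\mathrm{vol}(\BB)\le2\delta(1+\Lambda)e^{-\Lambda}\le e^{-\Lambda/2}$.

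For part (i), consider the probability density $e^{-\norm{\bv}_*/\tau}/J_0$. Under it, the radius $\norm{\bv}_*$ has density
\[
\nu(r)=\frac{(r/\tau)^{d-1}e^{-r/\tau}}{\tau\,(d-1)!}\le\frac{2^{d-1}e^{-r/(2\tau)}}{\tau},
\]
which is at most $\delta/\tau$ for $r\ge\lambda/2$. By \eqref{eq:q}, the function $q-p/\tau$ is non-negative and has integral
\[
\frac{p_0\mathrm{vol}(\BB)}\tau+\frac{J_0}J\int_{\lambda/2}^\lambda\beta e^{-\beta(r-\lambda/2)}\nu(r)\,dr\le\frac{4\delta}\tau\le\delta .
\]
This proves part (i).

For part (iii), let $\Phi(s)=\E_VZ(\bV-s\by)=\int Z(\bv)p(\bv+s\by)\,d\bv$. This function is Lipschitz. By part (i), for almost every $s$,
\[
|\Phi'(s)|\le\norm{\by}_*\int Z(\bv-s\by)q(\bv)\,d\bv\le\tfrac12\Phi(s)+\delta\norm{\by}_*\bar Z .
\]
Gr\"onwall's inequality in both directions, with $e^{1/2}\le2$, gives
\[
\Phi(1)\le2\big(\Phi(0)+\delta\norm{\by}_*\bar Z\big),\qquad\Phi(0)\le2\big(\Phi(1)+\delta\norm{\by}_*\bar Z\big).
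\]
These are the two claimed bounds. \qed

\section{Proof of Lemma \ref{lem:lbd}}\label{app:lbd}
Let $\eta(y)=y^2/2$ for $|y|\le1$, and $\eta(y)=|y|-1/2$ otherwise. Draw independent uniform signs $s_1,\dots,s_d$. For $t\le d$ let $f_t(\bx)=G\,\eta(x^{(t)}-s_t)$, where $x^{(t)}$ is the $t$-th coordinate of $\bx$. For $t>d$ let $f_t=0$. These functions satisfy Assumption \ref{ass:f} with $L=G$.

Moving to $(s_1,\dots,s_d)$ in the first slot shows that $C_\opt\le1$. For $t\le d$, the action $\bx_t$ is independent of $s_t$. Since $\eta$ is even and convex, $\E f_t(\bx_t)\ge G\eta(1)=G/2$. So for some choice of signs, the expected cost of the algorithm is at least $Gd/2$. \qed

\section{Proof of Theorem \ref{thm:lb}}\label{app:lb}
\subsection*{The construction}
Define
\[
n_1=2^{10}c^2,\qquad n_{i+1}=2^{4n_i},\qquad n=n_K,\qquad\gamma=\gamma_1=2^{-2n-2},\qquad\gamma_{i+1}=\gamma\,2^{-3n_i}.
\]
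A \emph{phase} has $n$ \emph{epochs}, each with $16c/\gamma$ slots. Its length is $64cn2^{2n}\le2^{3n}$. In epoch $j\in\{1,\dots,n\}$ we use the break points
\[
\theta_1(j)=2^{j-2n},\qquad\theta_{i+1}(j)=2^{(\lceil j/n_i\rceil+1)n_i-2n}\quad(1\le i\le K).
\]
They satisfy
\begin{equation}\label{eq:theta}
\theta_1\ge8\gamma,\qquad2^{n_i}\theta_1\le\theta_{i+1}\le2^{2n_i}\theta_1,\qquad\theta_{i+1}\ge4\theta_i,\qquad\theta_{K+1}=1 .
\end{equation}
An \emph{$i$-block} is a maximal run of epochs on which $\theta_{i+1}$ is constant. There are $\lceil n/n_i\rceil\le2n/n_i$ such blocks.

Let $\ramp_{s,\theta}(x)=\min\{s,(\theta-x)_+\}$. In every slot of epoch $j$, the \emph{displayed} function is
\[
f(x)=\sum_{i=1}^K\int_x^\infty A_i(y)\,dy,\qquad A_i=\ramp_{\gamma_i,\theta_i(j)} .
\]
At a point $u\ge0$, term $i\ge2$ is at most $\gamma_i\theta_i(j)\le2^{-n_{i-1}}\gamma\theta_1(j)$. Summing over these terms and over all slots up to the end of epoch $j$,
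\begin{equation}\label{eq:higher}
\text{the terms }i\ge2\text{ cost at most }64c\,2^{-n_1}\theta_1(j)\le\frac{\theta_1(j)}{16c}\text{ at any }u\ge0 .
\end{equation}

\subsection*{Sequences that the algorithm cannot distinguish}
Fix a history after which the next action of $\cA$ has absolute value at most $\gamma$. Simulate $\cA$ on the displayed phase, and record its actions $x_t$ and its queries. For each slot $t$, define:
\begin{itemize}
\item $s_t$, the largest value of $A_1$ at a query point of slot $t$, or $0$ if there is no query;
\item $s_{t,i}$, the smallest value of $A_i$ at a query point of slot $t$ below $\theta_{i+1}/2$, or $\gamma_i$ if there is no such query.
\end{itemize}
Neither of the following changes affects any answer in slot $t$:
\begin{itemize}
\item \emph{lowering}, which replaces $A_1$ by $\min\{A_1,s_t\}$;
\item \emph{raising term $i$}, which replaces $A_i$ by $\max\{A_i,\ramp_{s_{t,i},\,\theta_{i+1}/2}\}$.
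\end{itemize}
A \emph{variant} is obtained by making at most one such change in each slot, and stopping at the end of some epoch. Since $\cA$ is deterministic, it takes the recorded actions on every variant.

Let $I_1=(-\infty,\theta_2/2)$, and let $I_i=[\theta_i/2,\theta_{i+1}/2)$ for $2\le i\le K$. Whether changed or not, $A_i$ is non-increasing and $1$-Lipschitz, takes values in $[0,\gamma_i]$, is constant to the left of $I_i$, and vanishes to the right of $I_i$. The intervals $I_i$ are disjoint and $\sum_i\gamma_i\le1$. So all variants satisfy Assumption \ref{ass:f} with $G=L=1$.

The limit of $K$ queries enters only through the inequality
\begin{equation}\label{eq:pigeon}
s_t\le\sum_{i=1}^K\frac\gamma{\gamma_i}\,s_{t,i}.
\end{equation}
To prove it, suppose first that some $I_i$ with $i\ge2$ contains no query. Then $s_{t,i}=\gamma_i$, and \eqref{eq:pigeon} holds because $s_t\le\gamma$. Otherwise, $I_1$ contains at most one query. Since $A_1$ vanishes outside $I_1$, we then have $s_t\le s_{t,1}$.

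\subsection*{One phase}
The cost of $\cA$ on a variant will mean its hitting cost in those slots, plus its switching cost between those slots. We claim that for some variant $(f_t)$ and some $u\in[0,1]$, this cost exceeds
\begin{equation}\label{eq:target}
c\Big(2u+\sum_tf_t(u)\Big)+\gamma .
\end{equation}
Suppose, for a contradiction, that it never does.

\emph{Step 1: the algorithm follows $\theta_1$.} Stop the displayed sequence after epoch $j$, and take $u=\theta_1(j)$. The first term vanishes at $u$ throughout. By \eqref{eq:higher} and \eqref{eq:target}, the cost of $\cA$ is at most $3c\,\theta_1(j)$. In particular,
\begin{equation}\label{eq:position}
x_t\le4c\,\theta_1(j)\quad\text{up to the end of epoch }j .
\end{equation}
If all actions in epoch $j$ were at most $\theta_1(j)/2$, each would cost at least $\frac38\gamma\theta_1(j)$. The total would be at least $6c\,\theta_1(j)$, which is impossible. Since the first action of the phase is at most $\gamma$, the switching cost of $\cA$ up to the end of epoch $j$ is at least $\frac38\theta_1(j)$.

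\emph{Step 2: it must often observe the slope of the first term.} Lower every slot, stop after epoch $j$, and take $u=0$. Let $Q_j$ be the sum of $s_t$ over epoch $j$. Step 1, \eqref{eq:higher} and \eqref{eq:target} give
\[
\tfrac38\theta_1(j)\le c\sum_{j'\le j}Q_{j'}\theta_1(j')+\tfrac1{16}\theta_1(j)+\gamma .
\]
Hence $\sum_{j'\le j}2^{j'-j}Q_{j'}\ge1/(8c)$. Summing over $j$ yields
\begin{equation}\label{eq:many}
\sum_ts_t\ge\frac n{16c}.
\end{equation}

\emph{Step 3: it can rarely leave a term free to be raised.} Fix an $i$-block. Let $j$ be its last epoch, and let $\theta=\theta_{i+1}(j)$. Raise term $i$ in every slot of the block, stop after epoch $j$, and take $u=\theta/2$. The first term and the raised terms vanish at $u$. By \eqref{eq:higher} and \eqref{eq:target}, the cost of $\cA$ is at most $2c\theta$.

By \eqref{eq:theta} and \eqref{eq:position}, $x_t\le\theta/8$ throughout the block. So slot $t$ of the block costs $\cA$ at least $s_{t,i}(\theta/2-\gamma-\theta/8)\ge s_{t,i}\theta/4$. The sum of $s_{t,i}$ over the block is therefore at most $8c$. Over the whole phase,
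\[
\sum_ts_{t,i}\le\frac{16cn}{n_i}.
\]

Substituting this in \eqref{eq:pigeon}, and using $\gamma/(\gamma_{i+1}n_{i+1})=2^{-n_i}$, we get
\[
\sum_ts_t\le16cn\Big(\frac1{n_1}+\sum_{i\ge1}2^{-n_i}\Big)\le\frac{32cn}{n_1}=\frac n{32c}.
\]
This contradicts \eqref{eq:many}, and the claim follows.

\subsection*{Repeating the phase}
We build the instance in segments for as long as at least $2^{3n}$ slots remain, and fill the remaining slots with the zero function.
\begin{itemize}
\item If the next action of $\cA$ has absolute value above $\gamma$, the segment is the single function $x^2/2$, and the comparator plays $0$.
\item Otherwise the segment is the variant given by the claim, and the comparator plays the corresponding point $u$. The term $2u$ in \eqref{eq:target} covers its trip from $0$ and back.
\end{itemize}
In every segment, $\cA$ pays more than $c$ times the cost charged to the comparator, plus $\gamma^2/2=2^{-4n-5}$. There are at least $\lfloor T2^{-3n}\rfloor$ segments. So if $T\ge2^{16n}$, then
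\[
C_\cA-c\,C_\opt>T2^{-8n}\ge\sqrt T .
\]

It remains to check that $T\ge2^{16n}$. We have $\ln(1+2^{16n_K})\le12n_K$ and $\ln(1+12n_{i+1})\le12n_i$. Therefore
\[
\log^{(K)}(2^{16n})\le12n_1\le(111c)^2\le\log^{(K)}T ,
\]
and $\log^{(K)}$ is increasing. \qed

\end{document}
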